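# Monotone Score Estimation from Paired Comparisons Requires Score-Difference Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Scoring systems in sports, content recommendation and model alignment are expected to be monotone: a better result should never lower a score. Fageot, Farhadkhani, Hoang and Villemaud proved that their generalized Bradley-Terry (GBT) models have a convex loss and a monotone, Lipschitz-resilient maximum a posteriori (MAP) estimator. They asked for the set of all models with these properties. We answer this question under explicit regularity conditions, by way of a theorem that covers every estimator. Let the law of a comparison depend smoothly and monotonically, but otherwise arbitrarily, on the two scores. We prove that a monotone and consistent estimator exists if and only if, after a change of scale, this law depends only on the difference of the scores. Three alternatives suffice to force this structure. For independent, identically distributed priors, we then give necessary and sufficient conditions for the MAP to be monotone, and for it to be Lipschitz-resilient as well. In particular, monotonicity implies convexity in the new scale. The same method shows that no monotone estimator can consistently choose between two link functions, and that no rating system for team games is both monotone and consistent.

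## 1 Introduction

Chess players, videos and language model outputs are routinely scored from pairwise comparisons. Most models for this task make the outcome depend on the difference of two scores. This is usually seen as a convenient simplification, and data give reasons to drop it. Strong chess players draw more often than weak ones, the noise may vary along the scale, and the link function is rarely known.

Scores also create incentives. If improving a result can lower a score, then competitors gain by losing and users gain by misreporting. Fageot et al. (2024) proved that this never happens for the MAP of a GBT model with a Gaussian prior. They also proved that the loss is convex and that, for bounded comparisons, one comparison has a bounded effect. The first open problem of their conclusion is to identify all models with these three properties.

Behind it lies a practical question: how much modeling freedom does monotonicity leave, if any estimator may be used? We show that the difference structure is exactly what must be kept.

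### Contributions

Our main result, Theorem 1, states that a regular comparison model admits a monotone and consistent estimator if and only if it is a *difference model*. The estimator is not assumed to minimize a loss, to be continuous, or to treat alternatives symmetrically. Whenever such an estimator exists, there is one with a strongly convex loss of GBT form that is also Lipschitz-resilient.

We then classify MAP estimators. By Theorem 2, the MAP is monotone exactly for difference models with a log-concave likelihood, a monotone likelihood ratio and a convex prior penalty. Theorem 3 adds resilience and answers the question of Fageot et al. (2024). Its condition on the prior is weaker than strong convexity: for $p\ge2$, the prior $\exp(-|x|^p)$ qualifies if and only if $p\le3$.

Finally, Theorems 4 and 5 rule out monotone and consistent estimation when the link function is chosen from two candidates, and when the games involve teams.

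### Related Works

Difference models go back to Thurstone (1927) and Bradley and Terry (1952). Debreu (1958) derived the difference form from a quadruple condition imposed on the choice probabilities. Here it is derived from a requirement on the estimator. Shah et al. (2017) showed that difference models form a small part of the strongly stochastically transitive models, of which our binary models are the smooth version.

Noothigattu, Peters and Procaccia (2020) proved that the maximum likelihood estimator is monotone in binary difference models with a log-concave link. Fageot et al. (2024) treated the GBT family. Later work covers embeddings (Fageot et al. 2025), direct ratings (Fageot et al. 2026), and weaker forms of monotonicity for general losses (Bareilles et al. 2025). These papers assume the difference form and give sufficient conditions. The sufficiency part of Theorem 2 is a mild extension of their results. To our knowledge, the necessity statements are new.

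Closest in spirit, Bodwin and Zhang (2022) derive the shape of the win probability from a different incentive axiom, indifference to the choice of opponent, for online zero-sum updates. The role of likelihood ratios in monotone procedures is classical (Karlin and Rubin 1956).

### Outline

Section 2 gives the setting and Section 3 the main theorem. Sections 4 and 5 classify monotone and resilient MAP estimators. Section 6 treats learned links and teams, Section 7 gives examples, and Section 8 concludes. All proofs are in the Appendix.

## 2 Comparison Models and Score Estimators

### The Setting

Comparisons take values in a symmetric Borel set $\mathcal R\subset\mathbb R$. A dataset $D$ on a finite set $\mathcal A$ of alternatives is a finite list of triples $(a,b,r)$ with $a\ne b$ and $r\in\mathcal R$. A large $r$ favors $a$, and $(a,b,r)$ is identified with $(b,a,-r)$. As in Fageot et al. (2025), a pair may be compared several times.

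An *estimator* is any measurable map $(\mathcal A,D)\mapsto\hat\theta(D)\in\mathbb R^{\mathcal A}$. We write $\theta_{ab}=\theta_a-\theta_b$.

**Definition 1.** An estimator is *monotone* if replacing one comparison $(a,b,r)$ by $(a,b,r')$ with $r'>r$ never decreases $\hat\theta_a$. It is *Lipschitz-resilient* if there is a constant $L$, independent of $\mathcal A$, such that adding, removing or changing one comparison moves $\hat\theta$ by at most $L$ in Euclidean norm.

By the identification of triples, raising $(a,b,r)$ never increases $\hat\theta_b$ when the estimator is monotone.

### Regular Models and Difference Models

A *model* is a family $(P_{x,y})_{x,y\in\mathbb R}$ of laws on $\mathcal R$, where $P_{y,x}$ is the image of $P_{x,y}$ under $r\mapsto-r$. It describes a comparison between alternatives with scores $x$ and $y$. We set $S_s(x,y)=P_{x,y}(r>s)$.

**Definition 2.** A model is *regular* if the following hold.

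- **(R1)** Each $S_s$ is either constant, or $C^1$ with $\partial_1S_s>0>\partial_2S_s$. At least one is not constant.
- **(R2)** On each compact set, $\partial_1S_s\le\kappa|\partial_2S_s|$ for some $\kappa$ independent of $s$.

Condition (R1) says that a higher score gives stochastically better results. Condition (R2) follows from it when $\mathcal R$ is finite.

**Definition 3.** A regular model is a *difference model* if
$$P_{x,y}=Q_{u(x)-u(y)}$$
for some family of laws $(Q_t)$ and some $C^1$ function $u$ with $u'>0$. We call $w=u(\theta)$ the *canonical scale* and write $J=u(\mathbb R)$.

Since $u'(x)/u'(y)=-\partial_1S_s/\partial_2S_s$ for nonconstant $S_s$, the canonical scale is unique up to an affine map. The GBT model with a nondegenerate symmetric root law $f$ is the difference model with $u(x)=x$ and $Q_t(\mathrm dr)=e^{rt-\Phi_f(t)}f(\mathrm dr)$, where $\Phi_f$ is the cumulant-generating function of $f$.

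### Consistency

Constant estimators are monotone, so some accuracy must be required. We only ask that the fitted model be eventually correct on the pairs that were compared.

**Definition 4.** Given a graph on $\mathcal A$ and $\theta^\dagger\in\mathbb R^{\mathcal A}$, let $D_N$ consist of $N$ comparisons of law $P_{\theta^\dagger_a,\theta^\dagger_b}$ on each edge $(ab)$, all independent. An estimator is *consistent* if, for every graph and every $\theta^\dagger$, the sequence $\hat\theta(D_N)$ is bounded in probability and
$$S_s(\hat\theta_a,\hat\theta_b)\longrightarrow S_s(\theta_a^\dagger,\theta_b^\dagger)$$
in probability, for every edge $(ab)$ and every $s$.

No rate is required, and the scores need not be identifiable.

## 3 Existence of Monotone and Consistent Estimators

For a difference model, define on $J-J$
$$m(t)=\int\tanh(r)\,Q_t(\mathrm dr),\qquad\Psi(t)=\int_0^tm.$$
Fix $\sigma>0$ and let $\pi_J(w)=w^2/(2\sigma^2)-\sum_j\log|w-j|$, where $j$ runs over the finite endpoints of $J$, if any. Consider
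$$\hat w(D)=\operatorname*{arg\,min}_{w\in J^{\mathcal A}}\ \sum_{a\in\mathcal A}\pi_J(w_a)+\sum_{(a,b,r)\in D}\big(\Psi(w_{ab})-\tanh(r)\,w_{ab}\big).\tag{1}$$
For a GBT model, replacing $\tanh r$ by $r$ throughout gives the MAP of Fageot et al. (2024). Integrating a mean response to obtain a convex loss is the matching-loss construction of Auer, Herbster and Warmuth (1995).

**Theorem 1.** *A regular model admits a monotone and consistent estimator if and only if it is a difference model. The "only if" part uses only datasets on at most three alternatives.*

*For a difference model, the loss in (1) is strongly convex, the estimator $u^{-1}(\hat w)$ is monotone and consistent, and $\hat w$ is Lipschitz-resilient with $L=8\sigma^2$.*

The mechanism is visible on a triangle $a,b,c$ with binary comparisons. Hold the win probabilities of $(ac)$ and $(bc)$ fixed. The three scores can then only move up together or down together. Suppose that this motion changes the probability that $a$ beats $b$. A consistent estimator must respond to better results of $a$ against $b$ by raising all three scores or by lowering all three. The first choice rewards $b$ for losing, and the second punishes $a$ for winning.

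For binary comparisons, repetitions are not needed. Call an estimator *consistent on round robins* if the following holds for every bounded sequence $\theta_1^\dagger,\theta_2^\dagger,\dots$. When each pair among the first $N$ alternatives is compared once, each fixed $\hat\theta_a$ is bounded in probability, and the fitted win probability of each fixed pair converges in probability to the true one.

**Proposition 1.** *Let $\mathcal R=\{-1,1\}$. If a regular model admits a monotone estimator that is consistent on round robins, then it is a difference model. Conversely, for a difference model with $J=\mathbb R$, the estimator $u^{-1}(\hat w)$ has both properties.*

## 4 Monotonicity of MAP Score Estimators

### Likelihoods and Priors

A *likelihood model* is a regular model of the form $P_{x,y}(\mathrm dr)=e^{-\ell_r(x,y)}\nu(\mathrm dr)$. Here $\nu$ is symmetric and charges every nonempty relatively open subset of $\mathcal R$. Each $\ell_r$ is $C^2$ and bounded below, $\ell_r(x,y)$ is continuous in $r$, and $\ell_{-r}(y,x)=\ell_r(x,y)$.

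A *prior penalty* is a $C^2$ function $\rho$ that tends to $+\infty$ at $\pm\infty$. It stands for independent priors proportional to $e^{-\rho}$. A *MAP estimator* is any measurable selection of a global minimizer of
$$\mathcal L(\theta\mid D)=\sum_{a\in\mathcal A}\rho(\theta_a)+\sum_{(a,b,r)\in D}\ell_r(\theta_a,\theta_b).\tag{2}$$
No convexity is assumed. When $\mathcal R$ is infinite, we need a classical regularity condition on the likelihood ratio of a single pair.

**Definition 5.** For independent $r_1,r_2,\dots$ of law $P_{x^\dagger,y^\dagger}$, let
$$W_N(x,y)=\sum_{i\le N}\big(\ell_{r_i}(x,y)-\ell_{r_i}(x^\dagger,y^\dagger)\big).$$
The losses $(\ell_r)$ are *tame* if the following hold for every $(x^\dagger,y^\dagger)$, as $N\to\infty$.

- $\inf W_N=O_{\mathbb P}(1)$.
- $\inf_KW_N\to+\infty$ in probability, for every compact $K$ on which $P_{x,y}\ne P_{x^\dagger,y^\dagger}$.

**Proposition 2.** *Every likelihood model with finite $\mathcal R$ is tame. Every GBT model is a tame likelihood model, with $\mathcal R$ the support of $f$ minus any endpoint of mass zero.*

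### The Classification

**Theorem 2.** *A tame likelihood model with prior penalty $\rho$ has a monotone MAP estimator if and only if all of the following hold.*

1. *It is a difference model, so that $\ell_r(x,y)=g_r(u(x)-u(y))$.*
2. *The derivative $g_r'(t)$ is nonincreasing in $r$ (monotone likelihood ratio).*
3. *Every $g_r$ is convex.*
4. *The function $\rho\circ u^{-1}$ is convex.*

Thus monotonicity alone provides a scale in which the MAP is a convex problem. Condition 1 comes from Theorem 1. For the others, we use long runs of comparisons to tie alternatives together or hold them in place. Any failure of convexity can then be turned into a dataset on which the winner and the loser of a comparison move in the same direction.

## 5 Lipschitz-Resilience of MAP Score Estimators

We now determine the models that have all three properties in the given scale.

**Theorem 3.** *For a tame likelihood model with prior penalty $\rho$, the following are equivalent.*

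*(i) Every $\ell_r$ is convex on $\mathbb R^2$, and some MAP estimator is monotone and Lipschitz-resilient.*

*(ii) We have $\ell_r(x,y)=g_r(x-y)$, where $g_r'(t)$ is nondecreasing in $t$, nonincreasing in $r$, and $\Lambda=\sup_{r,t}|g_r'(t)|<\infty$. Moreover, for some $c>0$,*
$$\rho'(x+h)-\rho'(x)\ge c\,h^2\qquad\text{for all }x\in\mathbb R,\ 0<h\le1.\tag{3}$$

*Under (ii), the MAP is unique and one can take $L=2\sqrt{\Lambda/c}+8\Lambda/c$.*

The exponent in (3) has a simple origin. One comparison can push a tightly connected group of $n$ alternatives, changing $\rho'$ by about $1/n$ for each of them. Resilience allows each of them to move by about $1/\sqrt n$.

## 6 Learned Links and Team Games

### Choosing a Link Function

A *link* is an increasing homeomorphism $F:\mathbb R\to(0,1)$ with $F(-t)=1-F(t)$. It defines the binary model in which $a$ beats $b$ with probability $F(\theta_{ab})$. It is natural to try to learn the link from the data (see, e.g., Yamasaki 2026).

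Consider the simplest case, where the estimator returns scores together with one of two links $F,G$. Call it *consistent for both* if Definition 4 holds under either true link, with fitted probabilities computed from the returned link.

**Theorem 4.** *If a monotone estimator is consistent for both $F$ and $G$, then $G(t)=F(\lambda t)$ for some $\lambda>0$.*

For instance, every consistent way of choosing between the Bradley-Terry and Thurstone models violates monotonicity, although each model has a monotone MAP.

### Team Games

Individual scores are often inferred from games between teams (Herbrich, Minka and Graepel 2006; Huang, Weng and Lin 2006). A *team model* gives the probability $\Pi(\mathbf x;\mathbf y)$ that a team with scores $\mathbf x\in\mathbb R^k$ beats one with scores $\mathbf y\in\mathbb R^k$. We only assume that $\Pi$ is continuous, symmetric within each team, strictly increasing in each $x_i$, and that $\Pi(\mathbf x;\mathbf y)+\Pi(\mathbf y;\mathbf x)=1$.

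An estimator is monotone if turning a defeat into a victory lowers the score of no member of that team. Consistency is as in Definition 4, with a finite list of matchups in place of the graph.

**Theorem 5.** *For $k\ge2$, no team model admits a monotone and consistent estimator. This already holds with $2k+1$ players.*

## 7 Examples of Comparison Models

Table 1 applies Theorems 1 to 3, with a Gaussian prior in the last two columns.

| Model | Monotone consistent estimator | Monotone MAP | Convex, monotone and resilient MAP |
|---|---|---|---|
| GBT, bounded root law | yes | yes | yes |
| Ordinal logistic | yes | yes | yes |
| GBT, unbounded root law | yes | yes | no |
| Thurstone | yes | yes | no |
| Cauchy link | yes | no | no |
| Level-dependent draws | no | no | no |

*Table 1: Properties of some comparison models.*

**The ordinal logistic model.** Let $F$ be the logistic function and let $c_1<c_2<\dots$ be finitely many symmetric thresholds, including $\pm\infty$. The $j$-th outcome has probability $F(t-c_j)-F(t-c_{j+1})$. Then $g_j'(t)=F(t-c_j)+F(t-c_{j+1})-1$, which satisfies Theorem 3(ii). With three outcomes this is the model of Rao and Kupper (1967), which is not a GBT model.

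**The Thurstone and Cauchy links.** For the Gaussian link, $-\log F$ is convex with an unbounded derivative. For the Cauchy link it is not convex, so no prior penalty makes the MAP monotone. In both cases, and for unbounded root laws, the estimator (1) has all three properties and is consistent.

**Level-dependent draws.** Let win, draw and loss have probabilities proportional to $e^x$, $e^{\beta(x+y)}$ and $e^y$, with $0<\beta<1$. The case $\beta=1/2$ is the model of Davidson (1970). Models of this type with $\beta>1/2$ describe the frequent draws between strong chess players (Glickman 2025). The model is regular, but for $\beta\ne1/2$ the law $P_{x,x}$ depends on $x$. It is then not a difference model, and every consistent estimator violates monotonicity.

**Priors.** The penalty $|x|^p$ with $p\ge2$ satisfies (3) exactly when $p\le3$. The logistic prior and the log-Gamma prior $\rho(x)=e^x-\alpha x$, $\alpha>0$, have convex penalties that fail (3). With a GBT likelihood, their MAP is monotone but not Lipschitz-resilient.

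## 8 Conclusion and Future Perspective

Among regular models with one score per alternative, the difference form is exactly what makes monotone and consistent scoring possible. For the MAP, monotonicity also forces convexity, and resilience adds one condition on the likelihood and one on the prior.

Several questions remain. Our classification of MAP estimators does not cover correlated priors, and for non-binary outcomes our necessity proofs use repeated comparisons. We do not know what replaces Theorem 1 when each alternative has further latent parameters, such as a volatility or a playing style. Finally, the estimator (1) need not be statistically efficient, and it would be useful to know which difference models admit an estimator that is both monotone and efficient.

# Appendix

## A. Proof of Theorem 1: Necessity

Fix a regular model and a monotone, consistent estimator. The first lemma replaces the estimator by exact fits.

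**Lemma 1.** *Fix a graph on $\mathcal A$ and $\theta^1,\dots,\theta^n\in\mathbb R^{\mathcal A}$. There are random vectors $\eta^1,\dots,\eta^n$ on a common probability space with the following properties.*

*(a) Almost surely, $\eta^i$ and $\theta^i$ induce the same law on every edge.*

*(b) Suppose that $\theta^i$ and $\theta^j$ induce the same laws on the edges that avoid $a$, and that on each edge at $a$ the law under $\theta^j$ is stochastically at least as favorable to $a$. Then $\eta^j_a\ge\eta^i_a$ almost surely.*

*(c) For every closed set $K$, $\mathbb P(\eta^i\in K)\ge\inf_N\mathbb P_{\theta^i}(\hat\theta(D_N)\in K)$.*

*Proof.* Orient the edges. Generate the datasets $D_N^1,\dots,D_N^n$ by applying quantile functions to the same independent uniform variables. In the situation of (b), $D_N^j$ is obtained from $D_N^i$ by raising comparisons in favor of $a$, so $\hat\theta_a(D_N^j)\ge\hat\theta_a(D_N^i)$.

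The tuple $(\hat\theta(D_N^i))_{i\le n}$ is tight. Let $(\eta^i)_{i\le n}$ be a subsequential limit in law. Then (a) follows from consistency and the continuity of $S_s$ for rational $s$. Properties (b) and (c) follow from the portmanteau theorem. ∎

Several score vectors may fit the same data, and the estimator may choose among them arbitrarily. The next lemma handles this by a counting argument.

**Lemma 2.** *Fix a graph, an alternative $a$, and a law on each edge that avoids $a$. Suppose that the set of all vectors in $\mathbb R^{\mathcal A\setminus\{a\}}$ inducing these laws is a curve $\gamma(Z)$, where $Z$ is an open interval and $\gamma$ is $C^1$ with $\gamma_b'>0$ for all $b$. Then, for any neighbors $b,c$ of $a$, possibly equal, and any $s,s'$, the map*
$$T(x,z)=\big(S_s(x,\gamma_b(z)),\,S_{s'}(x,\gamma_c(z))\big)$$
*has zero Jacobian determinant on $\mathbb R\times Z$.*

*Proof.* Identify $(x,z)$ with the score vector that equals $x$ at $a$ and $\gamma(z)$ elsewhere. If the Jacobian is nonzero somewhere, then $T$ is bi-Lipschitz on a disc $U$.

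By tightness, $U$ is the union over $k\in\mathbb N$ of the sets
$$U_k=\Big\{\theta\in U:\ \inf_N\mathbb P_\theta\big(\hat\theta(D_N)\in[-k,k]^{\mathcal A}\big)\ge\tfrac12\Big\}.$$
Fix $k$ such that $U_k$ has positive outer measure. Let $K$ be the set of $(x,z)$ whose score vector lies in $[-k,k]^{\mathcal A}$. The set $\gamma(Z)$ is closed, since it is defined by continuous equations, and the coordinates of $\gamma$ are increasing. Hence $K$ is a compact rectangle. By (R2), there is $\kappa>0$ such that on $K$, for all thresholds $\tau$ and all neighbors $d$ of $a$,
$$\partial_1S_\tau(x,\gamma_d(z))\le\kappa\,\gamma_d'(z)\,|\partial_2S_\tau(x,\gamma_d(z))|.\tag{4}$$

Below, $c_1,c_2,c_3$ are positive constants independent of $\varepsilon$. A maximal $\varepsilon$-separated subset $\theta^1,\dots,\theta^n$ of $U_k$ has $n\ge c_1\varepsilon^{-2}$ points. Apply Lemma 1 to it. By (c), there is a realization that satisfies (a) and (b) and in which at least $n/2$ of the $\eta^i$ lie in the cube. By (a), each of these is a point $(x_i,z_i)\in K$ with $T(x_i,z_i)=T(\theta^i)$. Since $T$ is bi-Lipschitz on $U$ and Lipschitz on $K$, these points are $c_2\varepsilon$-separated.

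We claim that no difference $(x_i-x_j,z_i-z_j)$ lies in the open cone $\mathcal K=\{(h,h'):0<\kappa h<h'\}$. Otherwise, by (4), every $S_\tau(x,\gamma_d(z))$ is nondecreasing along the segment from $(x_i,z_i)$ to $(x_j,z_j)$. By (a), the laws under $\theta^j$ are then at least as favorable to $a$ as those under $\theta^i$. So (b) gives $x_j\ge x_i$, which contradicts $h>0$.

Choose a nonzero linear form whose kernel meets $\mathcal K$. Outside $\mathcal K\cup-\mathcal K$, its absolute value is at least a constant times the norm. It therefore maps our points to $c_3\varepsilon$-separated points of a fixed bounded interval. Hence $n=O(1/\varepsilon)$, a contradiction for small $\varepsilon$. ∎

We now prove necessity. Fix a nonconstant $S=S_{s_0}$.

**Level sets.** Every nonempty level set $\{S=p\}$ has the form $\{(\chi(z),z):z\in Z\}$, where $Z$ is an open interval and $\chi$ is $C^1$ with $\chi'=-\partial_2S/\partial_1S>0$. Uniqueness of $\chi(z)$, openness of $Z$ and smoothness follow from (R1) and the implicit function theorem. If $z_1<z<z_2$ with $z_1,z_2\in Z$, then $S(\chi(z_1),z)<p<S(\chi(z_2),z)$, so $z\in Z$.

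**Two alternatives.** Apply Lemma 2 to the single edge $(ab)$, with $\gamma(z)=z$ and $c=b$. It shows that every $\nabla S_s$ is parallel to $\nabla S$. So every $S_s$ is constant on each level set of $S$. In other words, $P_{x,y}$ is determined by the number $S(x,y)$.

**Three alternatives.** Let $v(x)=-\partial_2S(x,0)/\partial_1S(x,0)$, which is continuous and positive. Fix $y$, and prescribe the law $P_{y,0}$ on the edge $(bc)$ of the triangle. By the previous step, the pairs $(\theta_b,\theta_c)$ that induce this law form the level curve $(\chi(z),z)$ through $(y,0)$. We have $\chi'(0)=v(y)$.

By Lemma 2, the Jacobian of $(S(x,\chi(z)),S(x,z))$ vanishes at $(x,0)$. Dividing it by $-\partial_1S(x,0)$ gives
$$v(x)\,\partial_1S(x,y)+v(y)\,\partial_2S(x,y)=0\qquad\text{for all }x,y.$$
Set $u(x)=\int_0^x1/v$. In the coordinates $(u(x),u(y))$, which range over the convex set $J^2$, the derivative of $S$ in the direction $(1,1)$ is zero. So $S(x,y)$, and with it $P_{x,y}$, depends only on $u(x)-u(y)$. ∎

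## B. Proofs on Convex Estimators

This section proves the remaining part of Theorem 1 and Propositions 1 and 2.

**Lemma 3.** *Let $\pi$ be strictly convex and $C^1$ on an open interval $J$. Let $g_r$ be convex and $C^1$ on $J-J$, with $g_{-r}(t)=g_r(-t)$. Let $w$ and $w'$ minimize $\sum_c\pi(w_c)+\sum_{(c,d,r)}g_r(w_{cd})$ over $J^{\mathcal A}$ for datasets $D$ and $D'$.*

*(a) If $g_r'$ is nonincreasing in $r$, and $D'$ is obtained from $D$ by raising one comparison $(a,b,r)$, then $w'_a\ge w_a$.*

*(b) If $|g_r'|\le\Lambda$ for all $r$, and $D,D'$ differ by one comparison, then $\sum_c|\pi'(w'_c)-\pi'(w_c)|\le4\Lambda$.*

*Proof.* Sum the first-order conditions over a set $X\subset\mathcal A$. The comparisons inside $X$ cancel. Orienting the crossing comparisons from $X$ outwards, we get
$$\sum_{c\in X}\pi'(w_c)+\sum_{(c,d,r)\in D:\ c\in X,\ d\notin X}g_r'(w_{cd})=0,\tag{5}$$
and likewise for $(w',D')$. Let $\Delta=w'-w$.

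(a) Suppose that $\Delta_a<0$ and take $X=\{c:\Delta_c\le\Delta_a\}$. From $(w,D)$ to $(w',D')$, the first sum in (5) strictly decreases. Each crossing difference $w_{cd}$ decreases. If the modified comparison crosses, then its first entry is $a$ and its value increases. So the second sum does not increase, a contradiction.

(b) Take $X=\{c:\Delta_c>0\}$. The unmodified crossing terms do not decrease, and the modified one changes by at most $2\Lambda$. So the first sum increases by at most $2\Lambda$. The set $\{c:\Delta_c<0\}$ is treated symmetrically. ∎

The next lemma is the argument of Wald (1949). It applies to any tame losses, whether or not they are log-likelihoods.

**Lemma 4.** *If the losses are tame, and $\rho$ is continuous and tends to $+\infty$ at $\pm\infty$, then every measurable minimizer of (2) is consistent.*

*Proof.* Comparing with $\theta^\dagger$ gives
$$\sum_a\rho(\hat\theta_a)+\sum_{(ab)}W_N^{ab}(\hat\theta_a,\hat\theta_b)\le\sum_a\rho(\theta_a^\dagger).$$
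Each term on the left is bounded below in probability, so each is also bounded above in probability. The bound on $\rho(\hat\theta_a)$ gives tightness. By tameness and the bound on $W_N^{ab}$, the pair $(\hat\theta_a,\hat\theta_b)$ avoids, with probability tending to one, any compact set on which $|S_s-S_s(\theta_a^\dagger,\theta_b^\dagger)|\ge\varepsilon$. Together these give the required convergence. ∎

**Proof of sufficiency in Theorem 1.** We have
$$m(t)=-1+\int Q_t(r>s)\tanh'(s)\,\mathrm ds.$$
By right-continuity in $s$, the set of $s$ for which $S_s$ is nonconstant contains an interval. So $m$ is continuous, odd, strictly increasing and bounded by $1$. By (R1) and Fatou's lemma, its lower derivative is positive at every point.

The loss (1) is therefore $\sigma^{-2}$-strongly convex. It tends to $+\infty$ at the boundary of $J^{\mathcal A}$ and at infinity, so it has a unique minimizer. Lemma 3 applies with $g_r'=m-\tanh r$ and $\Lambda=2$. It gives monotonicity and, since $\pi_J''\ge\sigma^{-2}$, the bound $\|\Delta\|_2\le\|\Delta\|_1\le8\sigma^2$.

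By Lemma 4 with $\rho=\pi_J\circ u$, it remains to check tameness. Let $t$ be the true difference, and let $\xi_N=N^{-1/2}\sum_{i\le N}(\tanh r_i-m(t))=O_{\mathbb P}(1)$. For some $c>0$ depending on $t$,
$$W_N(t+h)=N\int_0^h\big(m(t+s)-m(t)\big)\mathrm ds-\sqrt N\xi_Nh\ \ge\ cN\min(h^2,|h|)-\sqrt N|\xi_Nh|.\tag{6}$$
When $|\xi_N|\le c\sqrt N$, the right side is at least $-\xi_N^2/(4c)$. It also tends to $+\infty$ in probability, uniformly on $|h|\ge\varepsilon$. ∎

**Proof of Proposition 1.** For binary comparisons, $S$ determines the law, so only the three-alternative step is needed. To a triple $(\theta_a,\theta_b,\theta_c)$, associate the sequence $\theta_a,\theta_b,\theta_c,\theta_b,\theta_c,\dots$. Two copies of the same alternative are compared by a fair coin. Hence the laws of all comparisons that avoid the first alternative depend only on $S(\theta_b,\theta_c)$.

The proof of Lemma 1, applied to the estimates of the first three alternatives, now gives (a), (c), and (b) for the alternative $a$. This is all that Lemma 2 uses.

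For the converse we use an extremal argument in the style of Simons and Yao (1999). Let $w^\dagger=u(\theta^\dagger)$, let $H=\sup_{c,d}|w^\dagger_{cd}|$, and let $\Delta=\hat w-w^\dagger$. The first-order conditions read
$$\hat w_c/\sigma^2+\sum_{d\ne c}\big(m(\hat w_{cd})-m(w^\dagger_{cd})\big)=\zeta_c,\qquad\zeta_c=\sum_{d\ne c}\big(\tanh r_{cd}-m(w^\dagger_{cd})\big).$$
Hoeffding's inequality gives $\max_c|\zeta_c|=o_{\mathbb P}(N)$.

Let $a$ maximize and $b$ minimize $\Delta$. For each $d$, the numbers $\Delta_{ad}$ and $\Delta_{db}$ are nonnegative, and one of them is at least $\Delta_{ab}/2$. Subtracting the conditions at $a$ and $b$ gives
$$N\min_{|t|\le H}\big(m(t+\Delta_{ab}/2)-m(t)\big)\le H/\sigma^2+2\max_c|\zeta_c|.$$
Hence $\Delta_{ab}\to0$ in probability. Finally, (5) with $X=\mathcal A$ gives $\sum_c\hat w_c=0$, so the estimates are bounded in probability. ∎

**Proof of Proposition 2.** Let $\mathcal R$ be finite and let $\mu_N$ be the empirical law. Then
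$$W_N(x,y)=N\,\mathrm{KL}(\mu_N\|P_{x,y})-N\,\mathrm{KL}(\mu_N\|P_{x^\dagger,y^\dagger}).$$
The subtracted term is at most Pearson's statistic, whose mean is $|\mathcal R|-1$. The first term is nonnegative. By Pinsker's inequality, it diverges uniformly on compact sets where $P_{x,y}\neq P_{x^\dagger,y^\dagger}$.

For a GBT model, take $\nu=f$. For $r\in\mathcal R$,
$$\Phi_f(t)-rt\ge\log\min\{f([r,\infty)),f((-\infty,r])\}>-\infty.$$
Moreover, (6) holds with $r$ and $\Phi_f'$ in place of $\tanh r$ and $m$. ∎

## C. Proof of Theorem 2

**Sufficiency.** Work in the canonical scale, with $\pi=\rho\circ u^{-1}$. The loss is convex and has compact sublevel sets in $J^{\mathcal A}$. By Lemma 3(a), its minimizer is monotone when $\pi(w)$ is replaced by $\pi(w)+\varepsilon w^2$. As $\varepsilon\to0$, this minimizer converges to the minimizer of the original loss with the smallest norm. That selection is therefore monotone.

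**Necessity.** Fix a monotone MAP estimator. By Lemma 4 and Theorem 1, the model is a difference model. Two densities of the same law agree $\nu$-almost everywhere, and hence everywhere by continuity in $r$. So $\ell_r(x,y)=g_r(u(x)-u(y))$ for all $r$, which is condition 1.

For each $x_0$ there are $r,y$ with $\partial_2\ell_r(x_0,y)\ne0$, since $P_{x_0,y}$ depends on $y$. Near $x_0$ we have $u'(x)=-u'(y)\,\partial_1\ell_r(x,y)/\partial_2\ell_r(x,y)$. Thus $u$ is $C^2$, and so are $g_r$ and $\pi=\rho\circ u^{-1}$. From now on we use the canonical scale, and we set $\pi=+\infty$ outside $J$.

### Links, Anchors and Pins

Fix $t\in J-J$. By tameness, we can choose a sequence of finite samples on one pair whose total losses $W_n^t$, shifted by constants, satisfy
$$W_n^t(t)=0,\qquad W_n^t\ge-C,\qquad W_n^t\to+\infty\ \text{uniformly on compact subsets of }(J-J)\setminus\{t\}.\tag{7}$$
Here $C$ does not depend on $n$.

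Let $p_-$ and $p_+$ be the smallest and largest minimizers of $\pi$, and set
$$V(h)=\pi(p_-+h)+\pi(p_++h)-2\min\pi.$$
The function $V$ is continuous with values in $[0,\infty]$. It vanishes only at $0$, and it is $C^2$ near $0$.

We consider three modifications of the MAP problem:

- a *link* is a constraint $w_{cd}=t$;
- an *anchor* of weight $M\in\mathbb N$ at $z\in J$ adds $MV(w_c-z)$ to the loss;
- a *pin* is a constraint $w_c=z$.

**Lemma 5.** *Let $D_1,\dots,D_q$ be datasets on $\mathcal A$. Fix links that form a forest, some anchors and some pins, such that a feasible point of finite loss exists. Then there are minimizers $w^j$ of the modified problems for $D_j$ such that $(w^j)_{j\le q}$ is a limit of tuples*
$$\big(u(\hat\theta(D_j\cup E))|_{\mathcal A}\big)_{j\le q},$$
*where $E$ runs through a sequence of datasets that may involve additional alternatives.*

In particular, every monotonicity or resilience inequality that the MAP satisfies between the $D_j\cup E$ also holds between the $w^j$.

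*Proof.* First suppose that there are only links. Let $E_n$ consist of the samples (7) on the linked pairs, and let $\hat w^n$ be the MAP for $D_j\cup E_n$. Compare it with a feasible point. Since all losses are bounded below, $\hat w^n$ stays in a compact subset of $J^{\mathcal A}$, and each $W_n^t(\hat w^n_{cd})$ is bounded above. By (7), every limit point of $\hat w^n$ is feasible.

For each link, let $t_n$ minimize $W_n^t$ over a fixed compact subinterval of $J-J$ that contains $t$ and all the $\hat w^n_{cd}$. By (7), $t_n\to t$. Since the links form a forest, any feasible $w$ is a limit of points $w^n$ whose linked differences are the $t_n$. The link losses are no larger at $w^n$ than at $\hat w^n$, so optimality gives $\mathcal L(\hat w^n\mid D_j)\le\mathcal L(w^n\mid D_j)$. Hence every limit point is a constrained minimizer. Take a subsequence that converges for all $j$.

For an anchor, add $2M$ new alternatives. Link $M$ of them to $c$ so that they sit at $p_-+w_c-z$, and the other $M$ so that they sit at $p_++w_c-z$. The links still form a forest, and the new penalties add up to $MV(w_c-z)$ plus a constant.

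For a pin, use an anchor and let $M\to\infty$. The minimizers stay in a compact set, and their total loss is at most the optimal value of the pinned problem. So $V(w_c-z)\to0$, and every limit point is a minimizer of the pinned problem. A diagonal sequence concludes the proof. ∎

### Monotone Likelihood Ratio

Let $r<r'$ and $\delta=g_{r'}-g_r$. Suppose that $\delta'(x_0-z)>0$ for some $x_0,z\in J$. Pin $b$ at $z$ and anchor $a$ at $x_0$ with weight $M$. Apply Lemma 5 to the datasets $\{(a,b,r)\}$ and $\{(a,b,r')\}$. By monotonicity, the resulting scores of $a$ satisfy $x\le x'$.

For large $M$, both lie in a small interval around $x_0$ on which $\delta'(\cdot-z)>0$. Adding the two optimality inequalities gives $\delta(x'-z)\le\delta(x-z)$, so $x'=x$. Subtracting the two first-order conditions then gives $\delta'(x-z)=0$, a contradiction. This proves condition 2.

### Convexity

Fix $r_0\in\mathcal R$, $z\in J$ and an integer $k\ge0$, and let
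$$B(y)=\pi(y)+k\,g_{r_0}(y-z).$$
We show that $B''\ge0$ on $J$. Taking $k=0$ then gives condition 4, and letting $k\to\infty$ gives condition 3.

Suppose that $B''(y_0)<0$. There are $r<r'$ and $x_0\in J$ such that $\delta=g_{r'}-g_r$ satisfies $\delta'(x_0-y_0)\ne0$. Otherwise all ratios of densities would be constant on $J-y_0$, and so would $Q_t$, contrary to (R1). Choose $\varepsilon>0$ such that:

- $B''<0$ on $(y_0-3\varepsilon,y_0+3\varepsilon)\subset J$;
- $\delta'\ne0$ within distance $2\varepsilon$ of $x_0-y_0$;
- $V$ is finite on $(-\varepsilon,\varepsilon)$.

Take three alternatives. Pin $c$ at $z$ and anchor $a$ at $x_0$ with weight $M$. Let $D$ consist of $k$ copies of $(b,c,r_0)$, the sample with loss $W_M^{x_0-y_0}$ on $(ab)$, and the comparison $(a,b,r)$. Let $D'$ be the same with this last value raised to $r'$.

With $U=\pi+MV(\cdot-x_0)$, the modified loss for $D$ is, up to a constant,
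$$U(x)+B(y)+W_M^{x_0-y_0}(x-y)+g_r(x-y).$$
The loss for $D'$ has the additional term $\delta(x-y)$. Compare with the point $(x_0,y_0)$ and use (7). For large $M$, all minimizers of both losses are within $\varepsilon$ of $(x_0,y_0)$ in each coordinate.

Lemma 5 gives minimizers $(x,y)$ and $(x',y')$ with $h=x'-x\ge0$ and $y'\le y$. Translating both coordinates leaves the terms in $x-y$ unchanged. Translate the first minimizer by $h$ and the second by $-h$. Optimality gives
$$U(x)+B(y)\le U(x')+B(y+h),\qquad U(x')+B(y')\le U(x)+B(y'-h).$$
Hence
$$B(y')+B(y)\le B(y'-h)+B(y+h).$$

If $h>0$, then $y'-h<y'\le y<y+h$, and all four points are within $3\varepsilon$ of $y_0$. The last inequality contradicts the strict concavity of $B$ there.

If $h=0$, the first-order conditions in the direction $(1,1)$ give $B'(y)=-U'(x)=B'(y')$, so $y=y'$. The two losses then share a critical point, which forces $\delta'(x-y)=0$. This is again a contradiction. ∎

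## D. Proof of Theorem 3

**(ii) implies (i).** By (3), $\rho$ is strictly convex, so the MAP is unique. It is monotone by Lemma 3(a).

For $h\ge1$, (3) gives $\rho'(x+h)-\rho'(x)\ge c\lfloor h\rfloor\ge ch/2$. By Lemma 3(b), the change $\Delta$ caused by one comparison satisfies
$$\sum_{|\Delta_a|\le1}\Delta_a^2\le\frac{4\Lambda}{c},\qquad\sum_{|\Delta_a|>1}|\Delta_a|\le\frac{8\Lambda}{c}.$$
This gives the stated constant.

**(i) implies (ii).** Theorem 2 applies. We show in turn that $u$ is affine, that $\Lambda$ is finite, and that (3) holds.

*The scale is affine.* Take two points of a level set $\{u(x)-u(y)=t\}$. By convexity of each $\ell_r$, the density at their midpoint is at least their common density. Both densities integrate to one, so the laws coincide and the midpoint is in the same level set.

Each level set is thus closed and convex. It is also a $C^1$ graph over an open interval, so it is a whole line. For $t\ne0$ it does not meet the diagonal, so its slope is $1$. Hence $u'(x)=u'(y)$ for all $x,y$, and we may take $u(x)=x$. Theorem 2 now gives the two monotonicity properties of $g_r'(t)$ and the convexity of $\rho$.

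*The derivative is bounded.* Let $L$ be the resilience constant and let $K=\arg\min\rho+[-L,L]$, a compact set. Pin $b$ at $z$, and apply Lemma 5 to the empty dataset and to $\{(a,b,r)\}$. The second score $x$ of $a$ lies in $K$ and satisfies $g_r'(x-z)=-\rho'(x)$. Let $z\to\pm\infty$. Since $g_r'$ is monotone, we get $\sup_t|g_r'(t)|\le\max_K|\rho'|$, uniformly in $r$.

*The prior satisfies (3).* Some $g_r$ is nonconstant, and $g_{-r}(t)=g_r(-t)$. So there is $r$ with $\lambda=-\lim_{t\to-\infty}g_r'(t)\in(0,\infty)$.

Link $n$ alternatives, one of which is $a$, so that they have equal scores. Pin two further alternatives $b_+$ and $b_-$ at $z$ and $-z$. For $-q\le j\le q$, let $D_j$ consist of $j$ copies of $(a,b_+,r)$ if $j\ge0$, and of $|j|$ copies of $(a,b_-,-r)$ if $j<0$. Consecutive datasets differ by one comparison, so Lemma 5 gives common scores $x_j$ with
$$\sqrt n\,|x_{j+1}-x_j|\le L.$$

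Since $x_0\in\arg\min\rho$, these scores are bounded uniformly in $z$. Let $z\to+\infty$ along a subsequence on which they converge. The first-order conditions become
$$\rho'(x_j)=j\lambda/n.$$
In particular, the $x_j$ are increasing.

Given $x$ and $0<h\le1$, take $n=\lceil4L^2/h^2\rceil$, so that all steps are at most $h/2$. Take $q$ with $q\lambda/n>\max(|\rho'(x)|,|\rho'(x+h)|)$, so that $x_{-q}<x$ and $x_q>x+h$. Then $[x,x+h]$ contains two consecutive points $x_j$, and
$$\rho'(x+h)-\rho'(x)\ge\frac\lambda n\ge\frac{\lambda h^2}{4L^2+1}.\qquad∎$$

## E. Proofs on Learned Links and Team Games

The proof of Lemma 1 applies to both settings. For two links, the returned link is included as an extra coordinate with two values. For teams, edges are replaced by matchups. In both cases we fix a realization that satisfies (a) and (b).

**Proof of Theorem 4.** The map $\varphi=G^{-1}\circ F$ is odd, increasing and continuous. Suppose that it is not linear.

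The finite sums of points $(t,\varphi(t))$ form a connected subgroup of $\mathbb R^2$ that lies in no line. Closed connected subgroups of $\mathbb R^2$ are linear subspaces, so this subgroup is dense. The open set $\{(p,q):\varphi(p)<q<p\}$ is nonempty, because $\varphi$ is odd and is not the identity. So there are $t_1,\dots,t_n$, with $n\ge2$, such that $p=\sum t_i$ and $q=\sum\varphi(t_i)$ satisfy $\varphi(p)<q<p$.

Take a path of $n$ edges from $a$ to $b$, together with the edge $(ab)$. In the first scenario, the link is $F$ and the differences along the path are $t_i$. In the second, the link is $G$ and the differences are $\varphi(t_i)$. The laws on the path coincide, and the probability that $a$ beats $b$ rises from $F(p)=G(\varphi(p))$ to $G(q)$.

An exact fit of the path with link $F$ has $\eta_{ab}=p$ and predicts $F(p)$ on $(ab)$. An exact fit with link $G$ has $\eta_{ab}=q$ and predicts $G(q)$. By Lemma 1(a), $\eta^1_{ab}=p$ and $\eta^2_{ab}=q$. Lemma 1(b), applied to $a$ and to $b$, gives $q\ge p$, a contradiction. ∎

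**Proof of Theorem 5.** Take a player $d$ and $k$ pairs of players: $\{a,b\}$, $\{c,\tilde c\}$, and $\{e_i,f_i\}$ for $3\le i\le k$. Use the following matchups:

- all matchups that split each of the $k$ pairs between the two teams;
- $M_1$: the team $\{c,\tilde c,e_3,\dots,e_k\}$ against $\{a,d,f_3,\dots,f_k\}$;
- $M_2$: the team $\{a,c,e_3,\dots,e_k\}$ against $\{b,d,f_3,\dots,f_k\}$.

Call a matchup *even* if its win probability is $1/2$. The splitting matchups are all even if and only if the two members of each pair have equal scores. For the "only if" direction, put the better member of every pair on the same team.

In the first scenario, all scores are $0$. In the second, $a$ and $b$ have score $1$, $c$ and $\tilde c$ have score $\tau$, and all others have score $0$. By the intermediate value theorem, we can choose $\tau\in(0,1)$ so that $M_1$ is even. Every matchup is then even in both scenarios, except that in the second the first team of $M_2$ wins with probability above $1/2$.

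Let $\eta^1,\eta^2$ be given by Lemma 1. By (a), paired players have equal scores in each of them. By (b), from $\eta^1$ to $\eta^2$ no member of the first team of $M_2$ goes down, and no member of the second goes up. Hence $a$, $b$ and all the $e_i,f_i$ keep their scores, while $c,\tilde c$ do not go down and $d$ does not go up.

The matchup $M_1$ is even under both fits, and $\Pi$ is strictly monotone. So $c$, $\tilde c$ and $d$ keep their scores too. Thus $\eta^1=\eta^2$, although they give different probabilities to $M_2$. This is a contradiction. ∎
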